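# The Price of Independent Sampling in Graph Neural Networks for Uniform Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised message-passing neural networks (MPNNs) often output probabilities that are then rounded independently. For uniform facility location (UniFL) on $n$ points, Qian, Morris, Jegelka, and Sohler (2026) place the best approximation ratio of this scheme between $\frac12\ln n$ and $O(\log n)$, and reach a constant by sampling repeatedly. We determine the optimal ratio for $k$ rounds of sampling exactly, for every fixed $k$ and all large $n$. It is given by an explicit recurrence and equals $\ln^{(k)}n+1+o(1)$, where $\ln^{(k)}$ is the $k$-fold logarithm. A constant ratio takes $\ln^*n\pm O(1)$ rounds. If all distances are distinct, two layers and one round already give ratio $6.26$. However, no network of depth $o(n)$ beats $1.48$ in one round, and without sampling the optimal ratio at depth $L$ is $\Theta(\sqrt{n/L})$.

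## 1 Introduction

MPNNs offer a simple route to unsupervised combinatorial optimization. The network predicts a probability for each vertex, and the vertices are sampled independently. Independence gives the expected cost a closed form, which serves as the loss (Karalias and Loukas, 2020).

Qian et al. (2026) proved worst-case guarantees for this recipe on UniFL. Their MPNN has ratio $O(\log n)$, and they show that no deterministic MPNN does better than $\frac12\ln n$. They also obtain a constant ratio by a recursion that samples again in each call. If that recursion is stopped after $k$ calls, its expected cost on $n$ almost coincident points is $ne^{-O(k)}$, so it needs a budget of $\Omega(\log n)$ calls.

Two questions remain. First, how much can each additional round of sampling buy? Second, their hard instance has all distances equal, whereas their loss is derived for distinct distances. What is possible under the latter assumption?

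**Contributions.** For $n\ge2$, define
$$V_0:=n,\qquad V_{j+1}:=n-(n-1)\,V_j^{-1/(n-1)}.\tag{1}$$

1. We show that the optimal ratio with $k$ rounds lies between $V_k$ and $\max\{V_k,70\}$, for all $n$ and $k$. Hence it equals $V_k$ for fixed $k$ and large $n$. Three layers per round attain it, and no further depth or width helps.
2. We deduce that $\ln^*n$ rounds suffice for a constant ratio and that $\ln^*n-O(1)$ rounds are necessary.
3. For distinct distances, we give a deterministic two-layer MPNN with ratio below $6.26$ after a single round.
4. For distinct distances and connected input graphs, depth $n$ solves the problem exactly. In contrast, we show that one round at depth $o(n)$ cannot beat $\gamma=1.4801\ldots$, the positive root of $(\gamma-1)\sinh\gamma=1$. Without sampling, the optimal ratio at depth $L$ is $\Theta(\sqrt{n/L})$.

*In short, each round of sampling buys exactly one logarithm, and removing ties reduces the number of rounds needed to one, but not to zero.*

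### 1.1 Related work

**Facility location.** The radii we use are due to Mettu and Plaxton (2003), and Bădoiu et al. (2005) related their sum to the optimum. Gehweiler et al. (2014) and Czumaj et al. (2024) gave constant-round, constant-factor algorithms whose openings are correlated.

The algorithm of Czumaj et al. is closest to our third contribution. It combines sampling proportional to the radii with openings at local minima of random labels, and its analysis follows a sequence of decreasing labels. We borrow this design. Their bounds on both opening and connection cost use the randomness of the labels. We show that adversarial labels suffice when points are ordered by radius first, which makes all openings independent.

The best polynomial-time ratio for metric facility location recently dropped from $1.488$ (Li, 2013) to the threshold $1.463\ldots$ of Guha and Khuller (1999); see OpenAI (2026) and Hajiaghayi et al. (2026). Since $\gamma>1.48$, one-round MPNNs of sublinear depth are unconditionally worse than polynomial-time algorithms.

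**Limits of local computation.** Sato et al. (2019) transferred lower bounds for local algorithms to graph neural networks, and Le and Weber (2026) derive further limitations from high-girth graphs. We use Ramsey's theorem to neutralize identifiers, following Naor and Stockmeyer (1995); see Czygrinow et al. (2008) and Göös et al. (2013) for applications to approximation. Our hard instance is a periodic version of the bipartite metrics of Guha and Khuller.

**Limited adaptivity.** Tower-type schedules and iterated logarithms are familiar from other problems with few adaptive rounds, e.g., Agarwal et al. (2017). The value $V_1$ appears inside the lower-bound proof of Qian et al., and our lower bound $V_k$ iterates their calculation. Most of our work goes into showing that no other metric is harder.

## 2 Background

**Notation.** We write $t^+:=\max\{t,0\}$, and $\ln^*n$ for the least $k$ with $\ln^{(k)}n\le1$.

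**Uniform facility location.** An instance is a metric space $S=(\mathcal X,d)$ with $n\ge2$ points. Its optimum $\mathrm{Opt}_S$ is the minimum of $|F|+\sum_x d(x,F)$ over nonempty $F\subseteq\mathcal X$. As in Qian et al., a point with no sampled facility at distance below $1$ opens its own. A sampled set $F$ therefore has
$$\mathrm{cost}(F):=|F|+\sum_{x\in\mathcal X}\bar d(x,F),\qquad \bar d(x,F):=\min\{1,d(x,F)\},$$
with $\bar d(x,\emptyset)=1$. The graph $G_S$ joins distinct points at distance at most $1$, with the distance as edge weight. We call $S$ *connected* if $G_S$ is connected, and *generic* if its $\binom n2$ distances are distinct.

**MPNNs.** In each layer, a vertex computes a new feature from its current feature and from the multiset of pairs (neighbor's feature, edge weight). All vertices use the same deterministic function. This function and the feature dimension are arbitrary and may depend on $n$.

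**Sampling schemes.** A *$k$-round scheme* consists of $k$ MPNNs and starts with $F_0=\emptyset$. In round $i$, the $i$-th network runs on $G_S$. The input feature of a vertex is the round in which it opened, or $0$ if it is closed. The network outputs probabilities, and vertices are added to $F_{i-1}$ independently with these probabilities, giving $F_i$.

The *ratio* of the scheme is the supremum of $\mathbb E[\mathrm{cost}(F_k)]/\mathrm{Opt}_S$ over $n$-point instances. The case $k=1$ is the model in the lower bound of Qian et al.

### 2.1 Radii

We use the Mettu–Plaxton radius for opening cost $2$. That is, $\rho_x$ is the unique solution of
$$\sum_{y\in\mathcal X}\bigl(\rho_x-d(x,y)\bigr)^+=2.$$
One layer computes $\min\{1,\rho_x\}$. Let $B_x:=\{y: d(x,y)<\rho_x\}$ and $\rho(U):=\sum_{x\in U}\rho_x$. The following facts are standard up to constants. We prove them because the constants matter here.

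**Lemma 1.** *For all $x,y\in\mathcal X$:*

1. *$|B_x|\ge2/\rho_x$, hence $\rho_x\ge2/n$, and $|\rho_x-\rho_y|\le d(x,y)$;*
2. *$\rho(B_x)\ge2$;*
3. *$\rho(\mathcal X)\le2\,\mathrm{Opt}_S$.*

All proofs are in Appendix A.

## 3 The optimal ratio for $k$ rounds of sampling

Here, we state our main result and describe the scheme that attains it.

**Theorem 2.** *Let $n\ge2$ and $k\ge1$. Every $k$-round scheme has ratio at least $V_k$. There is a $k$-round scheme with three layers per round and ratio at most $\max\{V_k,70\}$.*

**Corollary 3.** *For fixed $k$ and all large $n$, the optimal ratio is exactly $V_k=\ln^{(k)}n+1+o(1)$. In particular, for one round it is $n-(n-1)n^{-1/(n-1)}$. Moreover, $\ln^*n$ rounds give ratio $70$, and ratio $C$ requires at least $\ln^*n-\ln^*C$ rounds.*

### 3.1 An optimal scheme

An isolated cluster of almost coincident points can use up the entire budget $V_k$. To attain $V_k$ exactly, we must recognize such clusters and spend nothing else on them.

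Call $z$ a *center* if $\rho_z\le1/4$ and, for every $u\in\mathcal X$,
$$d(u,z)\le4\rho_z\ \text{ and }\ \rho_u\le\rho_z\quad\Longrightarrow\quad \rho_u=\rho_z\ \text{ and }\ d(u,z)<2\rho_z.\tag{2}$$
Let $Z$ be the set of centers. For centers, write $z\sim z'$ if $\rho_z=\rho_{z'}$ and $d(z,z')<2\rho_z$. By (2) and the triangle inequality, this is an equivalence relation. We call its classes *groups*.

Each group follows the strategy that is optimal for almost coincident points. A point of small radius with no center nearby turns out to have two disjoint balls nearby. There, about half the sampling rate suffices, and the saving pays for all lower-order terms.

The parameters are
$$A:=\max\{V_k,70\},\qquad \pi_i:=1-V_{k-i}^{-1/(n-1)},$$
$$\tau_1:=A,\quad\tau_{i+1}:=e^{\tau_i},\qquad R_1:=1,\quad R_{i+1}:=2R_i+7.$$

> **TowerFL**$(\mathcal X,d,k)$
>
> In each round $i=1,\dots,k$, apply both rules in parallel.
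>
> (a) Each center whose group $T$ contains no open point opens with probability $\min\{1,n\pi_i/|T|\}$.
>
> (b) Call $x$ *active* if $\bar d(x,Z\cup F_{i-1})>R_i\rho_x$. Each active point opens with probability $\min\{1,0.3\,\tau_i\rho_x\}$.

Three layers implement a round. The first computes $\min\{1,\rho_x\}$, which suffices because points with $\rho_x\ge1$ are never centers or active. The second tests (2), which involves only distances at most $1$. In the third, each center inspects its group and each point computes $\bar d(x,Z\cup F_{i-1})$.

### 3.2 Continuous schemes

TowerFL uses exact comparisons. The order of growth in Theorem 2 does not depend on them.

**Proposition 4.** *There are schemes with one layer per round, whose probabilities are continuous in the distances, with ratio at most $\ln n+3$ for $k=1$ and at most $1.2\max\{V_k,70\}+20$ for every $k$.*

Since $V_1\ge\ln n+\frac12$, this determines the one-round ratio within an additive $2.5$ for every $n$.

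## 4 Instances with distinct distances

Next, we turn to generic instances, where the edge weights can break ties.

### 4.1 A constant ratio in one round

Call $x$ *small* if $\rho_x\le1/2$. Then $|B_x|\ge4$, so $x$ has two smallest incident edge weights $e_x<e'_x$. Its *key* is $\kappa_x:=(\rho_x,e_x,e'_x)$, and keys are ordered lexicographically. Distinct small points $x,y$ have distinct keys, since otherwise genericity would force $e_x=d(x,y)=e'_x$.

For small $x$ and $u$, draw an *arc* $x\to u$ if $\kappa_u<\kappa_x$ and $d(x,u)<2\rho_x$. A small point without outgoing arcs is a *leader*. The following rule needs two layers.

> **LeaderFL**$(\mathcal X,d)$
>
> Set $p_x:=1$ if $x$ is a leader, and $p_x:=\min\{1,\rho_x\}$ otherwise. Open each $x$ independently with probability $p_x$.

**Theorem 5.** *On generic instances, LeaderFL has ratio at most $5+8/(e^2-1)<6.26$.*

### 4.2 Lower bounds without symmetry

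A generic instance can retain one symmetry. The two ends of an isolated edge are indistinguishable, and short isolated edges force a ratio approaching $3/2$ at any depth. We exclude this trivial obstruction by considering connected instances with $n\ge3$.

On these, the lists of incident weights identify the vertices and determine $G_S$. With $n$ layers, every vertex can collect all lists and compute the same optimal solution. Any sublinear depth falls well short of this.

**Theorem 6.** *Let $\gamma=1.4801\ldots$ be the positive root of $(\gamma-1)\sinh\gamma=1$. One-round schemes with $L=o(n)$ layers have ratio at least $\gamma-o(1)$ on connected generic instances.*

Finally, the one round of sampling in Theorem 5 cannot be removed.

**Theorem 7.** *Let $3\le L\le n$. Every $L$-layer MPNN with outputs in $\{0,1\}$ has ratio at least $\frac1{24}\sqrt{n/L}$ on connected generic instances. Some such MPNN has ratio at most $1+4\sqrt{n/(L-2)}$ on all generic instances.*

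## 5 Limitations and future directions

Theorem 2 is exact only once $V_k\ge70$, which requires astronomically large $n$. Below that point it is tight up to an additive constant. Our lower bounds do not cover random node features, and our upper bounds concern expressivity rather than training.

Theorem 5 necessarily uses discontinuous comparisons. For a network that is continuous in the edge weights, perturbing the equilateral instance extends the lower bound $V_k$ to generic instances.

*Looking forward*, the main open problem is the optimal one-round ratio on connected generic instances at sublinear depth. It lies between $1.48$ and $6.26$, and we do not know whether it equals $\gamma$.

## 6 Conclusion

We determined how far the framework of Qian et al. can be improved. For any fixed number of rounds and large $n$, the equilateral metric is the exact worst case, and a constant ratio takes $\ln^*n\pm O(1)$ rounds. *With distinct distances, a shallow MPNN needs exactly one round of sampling for a constant ratio, but that round cannot match the best polynomial-time guarantee.*

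## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.
- M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. *ICALP*, 2005.
- A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, P. Veselý. Fully-scalable MPC algorithms for clustering in high dimension. arXiv:2307.07848, 2024.
- A. Czygrinow, M. Hańćkowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. *DISC*, 2008.
- J. Gehweiler, C. Lammersen, C. Sohler. A distributed $O(1)$-approximation algorithm for the uniform facility location problem. *Algorithmica*, 2014.
- M. Göös, J. Hirvonen, J. Suomela. Lower bounds for local approximation. *J. ACM*, 2013.
- S. Guha, S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 1999.
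- M. Hajiaghayi, M. Mahdian, V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
- N. Karalias, A. Loukas. Erdős goes neural: An unsupervised learning framework for combinatorial optimization on graphs. *NeurIPS*, 2020.
- T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.
- S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inf. Comput.*, 2013.
- R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- M. Naor, L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.
- OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
- C. Qian, C. Morris, S. Jegelka, C. Sohler. Learning to approximate uniform facility location via graph neural networks. arXiv:2602.13155, 2026.
- R. Sato, M. Yamada, H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*, 2019.

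## A Missing proofs

We repeatedly use the following bound. If each $w\in U$ opens independently with probability at least $\min\{1,c\rho_w\}$, then
$$\Pr[\text{no point of }U\text{ opens}]\le e^{-c\rho(U)}.\tag{3}$$

### A.1 The radii and the sequence $V_k$

**Proof of Lemma 1.** The function $\varphi_x(r):=\sum_y(r-d(x,y))^+$ is continuous and strictly increasing for $r\ge0$. The sum $\varphi_x(\rho_x)=2$ has $|B_x|$ nonzero terms, each at most $\rho_x$. The triangle inequality gives $\varphi_y(\rho_x+d(x,y))\ge\varphi_x(\rho_x)$, so $\rho_y\le\rho_x+d(x,y)$. This proves part 1. Part 2 follows from
$$\rho(B_x)\ge\sum_{y\in B_x}(\rho_x-d(x,y))=2.$$

For part 3, let $C$ be the set of points served by a facility $f$ of an optimal solution. For $x\in C$,
$$2\ge\sum_{y\in C}\bigl(\rho_x-d(x,f)-d(y,f)\bigr).$$
Averaging over $x\in C$ gives $\rho(C)\le2+2\sum_{y\in C}d(y,f)$. Now sum over $f$. ∎

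**Lemma 8.** *For every $j\ge0$, we have $1\le V_{j+1}\le V_j\le n$ and*
$$V_{j+1}=\min_{p\in[0,1]}\bigl(np+(1-p)^nV_j\bigr),\tag{4}$$
*with the minimum attained at $p=1-V_j^{-1/(n-1)}$. Moreover,*
$$\ln V_j+\tfrac12\ \le\ \ln V_j+1-\frac{(\ln n)^2}{2(n-1)}\ \le\ V_{j+1}\ \le\ \ln V_j+1.\tag{5}$$

*Proof.* Suppose inductively that $1\le V_j\le n$. The function in (4) is convex, and its derivative vanishes at the stated $p$. Substituting this $p$ gives (1), and taking $p=0$ shows $V_{j+1}\le V_j$.

With $u=(\ln V_j)/(n-1)\ge0$, we have $V_{j+1}=1+(n-1)(1-e^{-u})\ge1$. Now (5) follows from $u-u^2/2\le1-e^{-u}\le u$ and $(\ln n)^2\le n-1$. ∎

### A.2 The lower bound for $k$ rounds

**Proof of Theorem 2, lower bound.** Let all distances equal $\varepsilon<1$, so that $\mathrm{Opt}_S\le1+n\varepsilon$. As long as nothing has opened, all vertices have the same features. In round $i$ they therefore use a common, deterministic probability $p_i$.

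The cost is at least the number of points opened in the first round that opens anything, and it is $n$ if there is no such round. Its expectation is thus at least
$$np_1+(1-p_1)^n\Bigl(np_2+(1-p_2)^n\bigl(\cdots(np_k+(1-p_k)^n\,n)\cdots\bigr)\Bigr).$$
Applying (4) from the inside out shows that this is at least $V_k$. Let $\varepsilon\to0$. ∎

The argument is unchanged if vertices keep their hidden features between rounds.

### A.3 Analysis of TowerFL

For a group $T$, define its *island* $Q_T:=\bigcup_{z\in T}B_z$ and its *surplus* $\sigma_T:=\rho(Q_T)-2$. Let $Y$ be the set of points in no island.

**Lemma 9.** *Islands are pairwise disjoint, and their points are never active. For every $z\in T$,*
$$\sum_{x\in Q_T}d(x,z)\le3\sigma_T.$$

*Proof.* If $z\not\sim z'$ are centers with $\rho_{z'}\le\rho_z$, then $d(z,z')>4\rho_z$ by (2). Hence $B_z\cap B_{z'}=\emptyset$.

Fix $z\in T$. Every $x\in Q_T$ has $d(x,z)<3\rho_z$, so $\rho_x\ge\rho_z$ by (2). Since $d(x,Z)<\rho_z\le R_i\rho_x$, the point $x$ is never active. Finally, $B_z\subseteq Q_T$ gives
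$$\sigma_T\ge\sum_{x\in Q_T}\Bigl(\rho_z-\bigl(\rho_z-d(x,z)\bigr)^+\Bigr)=\sum_{x\in Q_T}\min\{\rho_z,d(x,z)\}\ge\frac13\sum_{x\in Q_T}d(x,z).\qquad∎$$

In particular $\sigma_T\ge0$, and Lemma 1 yields
$$\mathrm{Opt}_S\ \ge\ \frac{\rho(\mathcal X)}2\ =\ \sum_T\Bigl(1+\frac{\sigma_T}2\Bigr)+\frac{\rho(Y)}2.\tag{6}$$

**Lemma 10.** *Let $\rho_x\le1/4$. Then $d(x,Z)\le2\rho_x$, or there is a set $U$ with $\rho(U)\ge4$ such that every $w\in U$ has $d(x,w)\le7\rho_x$ and $\rho_w\le2\rho_x$.*

*Proof.* Let $P:=\{u:\rho_u\le\rho_x,\ d(u,x)\le6\rho_x\}$, which contains $x$. If two points $u,v\in P$ have disjoint balls, then $U=B_u\cup B_v$ has the required properties by Lemma 1.

Otherwise, let $z\in P$ have minimum radius. Since $B_z$ meets $B_x$, we have $d(x,z)<2\rho_x$. Suppose that $d(u,z)\le4\rho_z$ and $\rho_u\le\rho_z$. Then $u\in P$, so $\rho_u=\rho_z$. Also $B_u$ meets $B_z$, so $d(u,z)<2\rho_z$. Thus $z$ is a center. ∎

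Put $D_i(x):=\bar d(x,Z\cup F_i)$. This is nonincreasing in $i$ and $1$-Lipschitz in $x$. Let $E_i(x)$ be the event $D_i(x)>R_{i+1}\rho_x$. For $i<k$, it is the event that $x$ is active in round $i+1$.

**Lemma 11.** *For all $x$ and $1\le i\le k$, we have $\Pr[E_i(x)]\le e^{-1.2\tau_i}$.*

*Proof.* Since $R_{i+1}\ge9$, the event is impossible if $\rho_x>1/4$ or $d(x,Z)\le2\rho_x$. Otherwise, take $U$ from Lemma 10 and condition on the first $i-1$ rounds. If some $w\in U$ is inactive in round $i$, then
$$D_i(x)\le d(x,w)+R_i\rho_w\le(7+2R_i)\rho_x=R_{i+1}\rho_x.$$
If all of $U$ is active, then $E_i(x)$ requires that no point of $U$ opens in round $i$. By (3), this has probability at most $e^{-0.3\tau_i\cdot4}$. ∎

**Lemma 12.** *For every $x\in Y$,*
$$\Pr[x\in F_k]\le0.3\,(A+0.01)\rho_x\qquad\text{and}\qquad\mathbb E\bigl[\max\{D_k(x),9\rho_x\}\bigr]\le9.02\,\rho_x.$$

*Proof.* By induction, $\tau_i\ge70i$ and $R_i=2^{i+2}-7$. Since $x$ is not a center, it can open only by rule (b). Lemma 11 gives
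$$\Pr[x\in F_k]\le0.3\rho_x\Bigl(\tau_1+\sum_{i=1}^{k-1}\tau_{i+1}e^{-1.2\tau_i}\Bigr)\le0.3\rho_x\Bigl(A+\sum_{i\ge1}e^{-14i}\Bigr),$$
which proves the first bound.

For the second, consider the first $j\le k$ for which $E_j(x)$ fails, if there is one. Then $D_k(x)\le R_{j+1}\rho_x$, and either $j=1$ or $E_{j-1}(x)$ holds. Since $R_2=9$ and $D_k(x)\le1$, in all cases
$$\max\{D_k(x),9\rho_x\}\le9\rho_x+\sum_{i=1}^{k-1}R_{i+2}\rho_x\mathbf 1[E_i(x)]+\mathbf 1[E_k(x)].$$
The sum has expectation at most $\rho_x\sum_{i\ge1}2^{i+4}e^{-84i}\le0.01\rho_x$.

By (5), $e^{V_{j+1}}\ge V_j$. So $\tau_1\ge V_k$ implies $\tau_{k+1}\ge V_0=n$. Therefore
$$\Pr[E_k(x)]\le e^{-0.2\tau_k}/\tau_{k+1}\le e^{-14}/n\le0.01\rho_x.\qquad∎$$

**Proof of Theorem 2, upper bound.** Say that a group $T$ *fails* if $T\cap F_k=\emptyset$.

*Cost of a group.* Let $m=|T|\le n$, and suppose that $T$ has no open point before round $i$. The expected number of its points opened in round $i$ is at most $n\pi_i$. By Bernoulli's inequality, the probability that none opens is
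$$\bigl((1-n\pi_i/m)^+\bigr)^m\le(1-\pi_i)^n.$$
Lemma 8 gives $n\pi_i+(1-\pi_i)^nV_{k-i}=V_{k-i+1}$. Backward induction on $i$ now shows
$$\mathbb E\bigl[\,|T\cap F_k|+n\cdot\mathbf 1[T\text{ fails}]\,\bigr]\le V_k.\tag{7}$$

*Connection cost.* If some group fails, we bound the total connection cost by $n$. Suppose that no group fails. Then the points of $Q_T$ pay at most $3\sigma_T$ in total, by Lemma 9. We claim that each $x\in Y$ pays at most $1.5\max\{D_k(x),9\rho_x\}$.

This is clear unless $D_k(x)=d(x,z)$ for a center $z$. In that case the group of $z$ has an open point within distance $2\rho_z$ of $z$. If $d(x,z)>4\rho_z$, then $2\rho_z<D_k(x)/2$. Otherwise (2) gives $2\rho_z\le2\rho_x$. The claim follows in both cases.

*Total.* Island points that are not centers never open. So, for every outcome,
$$\mathrm{cost}(F_k)\le\sum_T\Bigl(|T\cap F_k|+n\mathbf 1[T\text{ fails}]+3\sigma_T\Bigr)+\sum_{x\in Y}\Bigl(\mathbf 1[x\in F_k]+1.5\max\{D_k(x),9\rho_x\}\Bigr).$$
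By (7) and Lemma 12,
$$\mathbb E[\mathrm{cost}(F_k)]\le\sum_T(V_k+3\sigma_T)+(0.3A+14)\,\rho(Y).$$
We have $V_k\le A$, $3\le A/2$, and $0.3A+14\le A/2$. Comparing with (6) gives $\mathbb E[\mathrm{cost}(F_k)]\le A\cdot\mathrm{Opt}_S$. ∎

**Proof of Corollary 3.** For fixed $k$, induction with (5) gives $V_k=\ln^{(k)}n+1+o(1)$, which eventually exceeds $70$.

For all $k\le\ln^*n$, induction with (5) also gives
$$\ln^{(k)}n\le V_k\le\ln^{(k)}n+3,$$
because $1+\ln(t+3)\le\ln t+3$ for $t\ge1$. Hence $V_k\le4$ at $k=\ln^*n$. Conversely, ratio $C$ with $k\le\ln^*n$ rounds forces $\ln^{(k)}n\le C$, so $\ln^*n\le k+\ln^*C$. ∎

**Proof of Proposition 4.** For $k=1$, take $p_x=\min\{1,\frac12\rho_x\ln n\}$ if $n\ge8$. This is a function of $\min\{1,\rho_x\}$, since $\frac12\ln n\ge1$. The expected opening cost is at most $\ln n\cdot\mathrm{Opt}_S$. By (3), each $B_x$ has no open point with probability at most $1/n$. So the expected connection cost is at most $\rho(\mathcal X)+1\le3\,\mathrm{Opt}_S$.

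For $n\le7$, take $p_x=\frac12$ for all $x$. If $x$ is served by $f$ in an optimal solution, then $\mathbb E[\bar d(x,F)]\le\frac12$ for $x=f$, and $\mathbb E[\bar d(x,F)]\le\frac14+d(x,f)$ otherwise. If $\mathrm{Opt}_S\ge2$, the expected cost is at most $n\le3.5\,\mathrm{Opt}_S$, since each point contributes at most $1$. If $\mathrm{Opt}_S<2$, the optimum has a single facility and connection cost $C=\mathrm{Opt}_S-1$. When $F\ne\emptyset$, a uniformly random point of $F$ is uniform in $\mathcal X$, and connecting everything to it costs at most $2C$ in expectation. The expected cost is then at most $n/2+n2^{-n}+2C\le3.6\,\mathrm{Opt}_S$. Both ratios are below $\ln2+3$.

For general $k$, set $Z=\emptyset$ and open $x$ in round $i$ with probability
$$\min\bigl\{1,\ 0.6\tau_i\rho_x,\ 0.6\tau_i\,(D_{i-1}(x)-R_i\rho_x)^+\bigr\}.$$
This vanishes for $\rho_x\ge1$, so one layer computes it. Lemma 11 still holds. Indeed, if some $w\in B_x$ has $D_{i-1}(w)\le(R_i+1)\rho_w$, then $D_i(x)\le(2R_i+3)\rho_x\le R_{i+1}\rho_x$. Otherwise (3) applies to $B_x$ with $c=0.6\tau_i$.

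The proof of Lemma 12, with $0.6$ in place of $0.3$, now bounds the expected cost by $(0.6A+10)\rho(\mathcal X)\le(1.2A+20)\,\mathrm{Opt}_S$. ∎

### A.4 Upper bounds for generic instances

**Lemma 13.** *A set of small points with no arcs between them has size at most $\mathrm{Opt}_S$. Moreover, let $x=x_0\to\dots\to x_\ell$ be a shortest directed path between its endpoints. Then $\rho_{x_j}\le\rho_x$ and $d(x,x_j)\le2j\rho_x$ for all $j$, the balls $B_{x_0},B_{x_2},B_{x_4},\dots$ are pairwise disjoint, and $\ell\le n\rho_x$.*

*Proof.* If $\kappa_u<\kappa_v$ and there is no arc $v\to u$, then $d(u,v)\ge2\rho_v\ge\rho_u+\rho_v$. Hence $B_u\cap B_v=\emptyset$, and the first claim follows from parts 2 and 3 of Lemma 1.

Radii do not increase along arcs, so every arc of the path has length below $2\rho_x$. Keys decrease along the path and the path is shortest, so no arc joins two nonconsecutive points. This gives at least $\ell/2$ disjoint balls. Each has at least $2/\rho_x$ points, so $\ell\le n\rho_x$. ∎

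**Proof of Theorem 5.** There are no arcs between leaders. So the expected opening cost is at most $\mathrm{Opt}_S+\rho(\mathcal X)\le3\,\mathrm{Opt}_S$.

Let $x$ be small. The arcs form an acyclic graph, so there is a shortest path $x_0,\dots,x_\ell$ from $x$ to a leader. We claim that
$$\Pr[d(x,F)>(4j+1)\rho_x]\le e^{-2(j+1)}\qquad\text{for all }j\ge0.$$
If $\ell<2j$, the leader is open and within distance $4j\rho_x$, so the probability is $0$. Otherwise, the $j+1$ disjoint balls $B_{x_0},B_{x_2},\dots,B_{x_{2j}}$ lie within distance $(4j+1)\rho_x$ of $x$, and (3) applies. Integrating the tail gives
$$\mathbb E[\bar d(x,F)]\le\rho_x+4\rho_x\sum_{j\ge0}e^{-2(j+1)}=\beta\rho_x,\qquad\beta:=1+\frac4{e^2-1}.$$

If $x$ is not small, then (3) gives $\mathbb E[\bar d(x,F)]\le\rho_x+e^{-2}\le\beta\rho_x$ as well. The total is at most $(3+2\beta)\,\mathrm{Opt}_S$. ∎

**Proof of Theorem 7, upper bound.** Put $\theta:=\frac12\sqrt{(L-2)/n}\le\frac12$. Run the Mettu–Plaxton greedy rule on the points of radius at most $\theta$: in order of increasing key, open a point if none of its out-neighbors is open.

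By Lemma 13, at most $\mathrm{Opt}_S$ points open. A point with $\rho_x\le\theta$ pays at most $2\rho_x\le\rho_x/\theta$ to connect. Any other point pays at most $1\le\rho_x/\theta$. The ratio is therefore at most $1+2/\theta$.

It remains to implement the rule. The decision at $x$ depends only on the keys and outgoing arcs of the points reachable from $x$. By Lemma 13, each such point is reached by at most $n\theta$ arcs, each of length below $2\theta$. Up to $\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$ consecutive arcs can be replaced by one edge of $G_S$. So all these points lie within $\lceil4n\theta^2\rceil=L-2$ hops of $x$. Two layers compute the keys and arcs. The remaining layers forward these records, with keys serving as identifiers. ∎

### A.5 Lower bounds for generic instances

We use Ramsey's theorem in the following form. If the $M$-element subsets of an infinite set are colored with finitely many colors, then there is an infinite subset all of whose $M$-element subsets have the same color.

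Let $d_0$ be a metric on $\mathbb Z\times\{0,\dots,b\}$ that is invariant under the shift $(i,t)\mapsto(i+1,t)$. We call $\{i\}\times\{0,\dots,b\}$ *column* $i$. Suppose that points at distance below $1$ lie at most $K$ columns apart.

Let $S_n$ be the restriction of $d_0$ to the first $n$ points of columns $1,2,\dots$, in lexicographic order. It has $N=\lfloor n/(b+1)\rfloor$ complete columns. Call column $i$ *interior* if $LK<i\le N-LK$.

**Lemma 14.** *Suppose that the pairs with $d_0<1$ form a connected graph on $S_n$. Suppose also that a one-round scheme with $L$ layers has ratio at most $\alpha$ on connected generic $n$-point instances.*

*Then there are probabilities on $S_n$ whose independent sampling has expected cost at most $\alpha\,\mathrm{Opt}_{S_n}$, and for which $p_{(i,t)}=p_t$ is the same in all interior columns $i$. If the network outputs only $0$ and $1$, these probabilities are also $0$ or $1$.*

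*Proof.* Let $\varepsilon>0$ be smaller than every nonzero difference among the number $1$ and the distances of $S_n$. Let $H:=\{\varepsilon2^{-j}:j\ge1\}$. Given $n$ elements of $H$, assign them in decreasing order to the points of $S_n$ as values $\eta_x$. For $x\ne y$, set
$$d(x,y):=d_0(x,y)+\eta_x+\eta_y.$$
This is a metric. It is generic, because the sums $\eta_x+\eta_y$ are distinct and below $\varepsilon$. Its graph consists exactly of the pairs with $d_0<1$, so it is connected.

The outputs in an interior column $i$ depend only on the weighted graph on columns $i-LK,\dots,i+LK$. By shift invariance, they are a function $\Phi$ of the set of $M=(2LK+1)(b+1)$ values of $\eta$ in this window, and $\Phi$ does not depend on $i$.

Color each $M$-element subset of $H$ by its value under $\Phi$, with coordinates rounded down to multiples of $\varepsilon$. By Ramsey's theorem, we can choose the $n$ values so that all windows have the same color. The outputs of any two interior columns then agree up to $\varepsilon$.

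Since $d_0\le d\le d_0+\varepsilon$, sampling with these outputs has expected cost at most $\alpha(\mathrm{Opt}_{S_n}+n\varepsilon)$ in $S_n$. Let $\varepsilon\to0$ along a sequence for which the output vectors converge. The expected cost is continuous in the probabilities, so the limit has the stated properties. ∎

**Proof of Theorem 7, lower bound.** The bound is below $1$ if $L>n/16$, so assume $L\le n/16$. Take $b=0$, $K=\lfloor n/(8L)\rfloor\ge2$, and $d_0(i,j)=|i-j|/K$.

Apply Lemma 14. Either all interior points are open or none is. In the first case the cost is at least $n-2LK\ge n/2$. In the second case, at least $n-4LK\ge n/2$ points are at distance at least $1$ from every open point, so the cost is again at least $n/2$.

Opening one point in each block of $\lceil\sqrt K\rceil$ consecutive points shows that $\mathrm{Opt}_{S_n}\le1+2n/\sqrt K\le3n/\sqrt K$. Hence $\alpha\ge\sqrt K/6$, and $K\ge n/(16L)$ finishes the proof. ∎

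**Proof of Theorem 6.** Suppose that the ratio is at most $\alpha$ for infinitely many $n$. We show that $\alpha\ge\gamma$.

*The instance.* Fix an integer $a\ge2$, and put
$$w:=\frac{\sinh^2\gamma}{\cosh\gamma}<2,\qquad\delta:=\frac w{2a^2}.$$
Take $b=a$. Call $(i,0)$ a *hub*, and call the other $a$ points of each column *clients*. Join the hub of column $i$ to every client of column $j$ whenever $|i-j|\le a$. Let $d_0$ be $\delta$ times the hop distance in this infinite bipartite graph. Lemma 14 applies with $K=\lceil a/\delta\rceil$.

Open the hub of every $(2a+1)$-th column. Away from the two ends, each client is one hop from an open hub and each hub is at most two hops from one. Thus
$$\mathrm{Opt}_{S_n}\le\frac N{2a}\Bigl(1+w+\frac{2w}a\Bigr)+O_a(1).\tag{8}$$

*The cost of periodic sampling.* Let $p_0,\dots,p_a$ be the probabilities from Lemma 14, and put
$$g:=2ap_0,\qquad h:=2a\sum_{t=1}^ap_t,\qquad s:=g+h.$$
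Each interior column has expected opening cost $s/(2a)$, and each $p_t$ is at most $s/(2a)$.

For $m\ge1$, let $m_{\rm o}$ and $m_{\rm e}$ be the largest odd and the largest even integer not exceeding $m$. Consider the points within $m$ hops of a client. The hubs among them are at most $am_{\rm o}$ columns away, and the clients are at most $am_{\rm e}$ columns away. If all these columns are interior, then the probability that none of these points opens is at least
$$P_m:=(1-p_0)^{2am_{\rm o}+1}\prod_{t=1}^a(1-p_t)^{2am_{\rm e}+1}.$$

Let $J$ be any integer with $(J+1)\delta\le1$. Outside $O_a(L)=o(n)$ columns, every client $x$ satisfies
$$\mathbb E[\bar d(x,F)]\ge\delta\sum_{m=0}^J\Pr[d_0(x,F)>m\delta]\ge\delta\Bigl(1-\frac s{2a}+\sum_{m=1}^JP_m\Bigr).$$
Each column has $a$ clients, and $a\delta=w/(2a)$. Compare with (8), divide by $N/(2a)$, and let $n\to\infty$ along a subsequence on which $(p_0,\dots,p_a)$ converges. The limit satisfies, for every such $J$,
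$$s+w\Bigl(1-\frac s{2a}+\sum_{m=1}^JP_m\Bigr)\le\alpha\Bigl(1+w+\frac{2w}a\Bigr).\tag{9}$$

*The limit $a\to\infty$.* By (9), $s$ is bounded independently of $a$. Let $a\to\infty$ along a subsequence on which $(g,h)$ converges, and keep the names $g,h,s$ for the limits. Since $\sum_tp_t=O(1/a)$, we have $P_m\to e^{-m_{\rm o}g-m_{\rm e}h}$ for every $m$. Letting $J\to\infty$ afterwards gives
$$s+w\Bigl(1+\sum_{m\ge1}e^{-m_{\rm o}g-m_{\rm e}h}\Bigr)\le\alpha(1+w).$$
The series must converge, so $s>0$. For odd $m$, its terms with indices $m$ and $m+1$ are $e^{-ms+h}$ and $e^{-ms-h}$. The series therefore equals
$$2\cosh h\sum_{m\text{ odd}}e^{-ms}=\frac{\cosh h}{\sinh s}\ge\frac1{\sinh s}.$$

Hence $\alpha(1+w)\ge\psi(s)$, where $\psi(s):=s+w(1+1/\sinh s)$. The function $\psi$ is convex on $(0,\infty)$, and $\psi'(\gamma)=0$ by the choice of $w$. Since $1+1/\sinh\gamma=\gamma$, we conclude that
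$$\alpha(1+w)\ge\psi(\gamma)=\gamma(1+w).\qquad∎$$
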